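# How Far The 2^h-Approximation Of Optimal Decision Trees Can Be Improved

Claude

*Autonomous unpublished manuscript*

## 1 Optimal Decision Trees From Cost Queries

### 1.1 Notation

Let $d,h,n$ be positive integers and let $k=2^h$. We write $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. Vectors are compared coordinatewise.

A *box* is a product $B=\prod_{i\in[d]}[a_i,b_i]\subseteq[0,n]^d$ with integer endpoints. It is *degenerate* if $a_i=b_i$ for some $i$. Cutting $B$ along axis $i$ at an integer $t\in[a_i,b_i]$ gives a left box $\mathcal L(B,i,t)$ and a right box $\mathcal R(B,i,t)$.

A function $\mathcal A:[h]\to[d]$ fixes the axis of each tree level. The root is on level 1.

### 1.2 Definitions

Let $W\ge4$. A *cost function* $\alpha$ maps boxes to $\{0\}\cup[1,W]$, vanishes on degenerate boxes, and satisfies

$$\alpha(\mathcal L(B,i,t))+\alpha(\mathcal R(B,i,t))\le\alpha(B).$$

In particular, $\alpha$ is monotone under inclusion. An *$h$-tree* cuts $[0,n]^d$ recursively into $k$ boxes along the axes given by $\mathcal A$. Its cost is the sum of $\alpha$ over these boxes, and $opt$ is the least cost of an $h$-tree.

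A *$\rho$-approximation* is an algorithm that queries values of $\alpha$ and returns an $h$-tree of cost at most $\rho\cdot opt$, together with that cost. Our lower bounds use only that the returned number lies in $[opt,\rho\cdot opt]$. A randomized algorithm must succeed with probability $2/3$. We count queries, not running time.

The notation $\tilde O$ hides factors polynomial in $h$, $\log n$, $\log\log W$ and $\log\frac{\rho}{\rho-1}$. Every query lower bound is for suitable $n$ and $W$, with $\log n$ and $\log W$ polynomial in $d$, $h$ and $\log\frac{\rho}{\rho-1}$.

### 1.3 Overview

Section 5 of [1] shows, for a continuous version of the case $d=1$, that balancing every cut gives the ratio $2^h$. We bound the number of queries that a better ratio requires.

- **On the line**, for $h\ge2$ and $1<\rho\le k$, the deterministic query complexity is $\tilde\Theta(k^2\rho/(\rho-1)^2)$ (Theorem 1). Up to logarithmic factors, $2^h$ is therefore the best ratio that a deterministic algorithm can reach with $\tilde O(2^h)$ queries.
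- **In the plane**, with alternating axes and fixed $h$, the ratio $1+\varepsilon$ costs $\tilde\Theta(\varepsilon^{-h})$ queries, with or without randomness (Theorems 2 and 4).
- **For small fixed $\varepsilon$** and a suitable $\mathcal A$, the plane needs $k^{\Omega(\log(1/\varepsilon))}$ queries (Theorem 3). So no bound $g(\varepsilon)\,\mathrm{poly}(k,\log n,\log W)$ is possible.
- **In every dimension**, for each fixed $\delta>0$, the ratio $2^{\delta h}$ is attainable with $\tilde O(\mathrm{poly}(k))$ queries (Theorem 4). For $d=h$ and a suitable $\mathcal A$, no ratio $2^{o(h)}$ is attainable with that many (Theorem 3).
- **For sums of diameters in $\mathbb R^4$**, with fixed $h\ge7$ and three cyclically repeated axes, a coreset in the sense of Section 1 of [1] can need $\Omega(\varepsilon^{-(h-6)})$ points (Theorem 5).

The closest earlier work concerns the line. Guha, Koudas and Shim [2] gave an approximation scheme. Tatti [3] made it strongly polynomial, with $O(k^2\log^2n+k^3(\log k+\varepsilon^{-2})\log n)$ evaluations of any monotone cost. He also obtains the ratio $k$, from a min-max partition. Theorem 1 lowers $k^3$ to $k^2$, up to the factors hidden in $\tilde O$, and shows that both $k^2$ and $\varepsilon^{-2}$ are necessary for deterministic algorithms.

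Planar partitions with superadditive costs are studied in [4], where the whole array is read. The coresets of [5] concern a different loss on full grids. We know of no earlier lower bounds in the query model above.

Two questions remain open: the randomized complexity on the line, and whether some constant ratio is attainable in the plane with $\tilde O(\mathrm{poly}(k))$ queries.

## 2 Systems

### 2.1 Definitions

The hard instances are easier to describe when a threshold is not confined to the box that it cuts.

Let $N$ be a positive integer. A *state* is a vector $s\in\{-N,\dots,N\}^{2d}$ with coordinates $s_i^-,s_i^+$ for $i\in[d]$. Larger coordinates stand for a larger box. Cutting $s$ along axis $i$ at any $t\in\{-N,\dots,N\}$ gives two states:

- the left state, in which $s_i^+$ is replaced by $t$;
- the right state, in which $s_i^-$ is replaced by $-t$.

A *system* $f$ consists of a full binary tree of height at most $h$, a root state, and a nondecreasing function $f_\ell$ from states to $[0,\infty]$ for every leaf $\ell$. We call these leaves *terminals*. A *play* chooses a threshold at every internal node, with axes given by $\mathcal A$. It costs $\sum_\ell f_\ell(\text{state of }\ell)$. The least cost of a play is $val(f)$.

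We sometimes specify a nondecreasing function on a subset of the states. It is then extended by taking, at $s$, its largest specified value at a state $s'\le s$. If there is no such state, we use the bottom of its range.

### 2.2 Analysis

**Lemma 1.** *Fix the tree, the root state, $N$ and $U\ge1$, and let $n=(2N+2)k$. Every system of finite value whose functions take values in $\{0,\infty\}\cup[1,U]$ yields a cost function $\alpha$ with $opt=val(f)$ and $\log W=O(\log U+d\log n)$. Each value $\alpha(B)$ depends on at most one value $f_\ell(s)$, where $\ell$ and $s$ are determined by $B$.*

*Proof.* We first make the tree complete. Suppose that a terminal with function $g$ is too shallow, and let $i$ be the axis of its level. Give it two children. The left child gets $g$. The right child costs $0$ if its state has $s_i^-+s_i^+\le0$, and $\infty$ otherwise. This forces the threshold to be at least the parent's $s_i^+$, and equality is optimal. So the value is unchanged. Repeat until the tree is complete, and then replace $\infty$ by $U'=kU+1$.

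Number the internal nodes $1,\dots,k-1$ in in-order. Let $o_v$ be $2N+2$ times the number of $v$, and call $[o_v-N,o_v+N]$ the *window* of $v$. The windows are disjoint. A play $(t_v)$ gives an $h$-tree with thresholds $o_v+t_v$. We call such trees *regular*.

Let $K_\ell\subseteq H_\ell$ be the smallest and largest boxes that leaf $\ell$ receives in regular trees. The *core* $K_\ell$ is nondegenerate. The boxes between $K_\ell$ and $H_\ell$ correspond, preserving order, to the states that $\ell$ can receive. For $\ell\ne\ell'$, the cut at their lowest common ancestor shows that $H_\ell$ misses the interior of $K_{\ell'}$.

Call a nondegenerate box *bad* if it lies in no $H_\ell$. Let $\nu(B)$ be the number of bad boxes contained in $B$, and define

$$\alpha(B)=\begin{cases}2U'\nu(B)&B\text{ is bad}\\ f_\ell(\text{state of }B)&K_\ell\subseteq B\subseteq H_\ell\\ 0&\text{otherwise.}\end{cases}$$

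Cut $B$ into nondegenerate parts $B'$ and $B''$. If $B$ is bad, then $\nu(B)\ge\nu(B')+\nu(B'')+1$, while each part $X$ costs at most $2U'\nu(X)+U'$. If $B\subseteq H_\ell$, then at most one part has nonzero cost, and $f_\ell$ is nondecreasing. Hence $\alpha$ is a cost function.

A regular tree costs the same as its play. It remains to show that every tree of cost less than $2U'$ is regular. Such a tree has no bad leaf, so each nondegenerate leaf meets the interior of at most one core. These leaves cover all $k$ cores, so every leaf contains exactly one core.

We now argue from the root down. Suppose that node $v$ contains exactly the cores of the leaves below it. Its cut must leave half of them whole on each side. Along its axis, the cores of the left subtree end at or before $o_v-N$, and one of them ends there. The cores of the right subtree begin at or after $o_v+N$, and one of them begins there. Hence the threshold lies in the window, and each child receives its own cores. $\square$

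The next lemma is the usual distributional argument [8].

**Lemma 2.** *Let $f$ and a random system $f^T$ be as in Lemma 1, with the same tree, root state, $N$ and $U$. Suppose that always $\rho\cdot val(f^T)<val(f)$, and that $\Pr[f^T_\ell(s)\ne f_\ell(s)]\le p$ for every $\ell$ and $s$. Then every randomized $\rho$-approximation needs at least $1/(3p)$ queries.*

*Proof.* Run a $q$-query algorithm on both cost functions with the same random bits. The runs differ with probability at most $qp$. The event that the output is at least $val(f)$ has probability at least $2/3$ on $f$ and at most $1/3$ on $f^T$. Hence $qp\ge1/3$. $\square$

## 3 Trees On The Line

**Theorem 1.** *Let $d=1$, $h\ge2$ and $1<\rho\le k$. Every deterministic $\rho$-approximation needs $\Omega\big(k^2\rho/(\rho-1)^2\big)$ queries, and $\tilde O\big(k^2\rho/(\rho-1)^2\big)$ queries suffice.*

*Proof of the lower bound.* Take the complete tree, the root state $(0,S)$ and $N=S$. A play is a sequence $x_0=0,x_1,\dots,x_{k-1},x_k=S$, and terminal $j$ has state $(-x_{j-1},x_j)$. Let it cost $(x_j-x_{j-1})_+$. This system $f$ has value $S$.

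Run the algorithm on $f$. Obtain $f'$ by subtracting 1 from every positive value that was not queried. The functions stay nondecreasing, because enlarging a state of positive cost raises $f$ by at least 1. The algorithm gives the same answer on $f'$, so

$$val(f')\ge S/\rho.$$

First let $S=k/2$. For $a\in\{0,\dots,k/2\}$, consider the play with $a$ steps of length 0, then $k/2$ steps of length 1, and then steps of length 0. No unit step, viewed as a terminal together with a state, belongs to two of these plays. Under $f'$ each play costs the number of its queried unit steps, which must be at least $k/(2\rho)$. Hence there are at least $k^2/(4\rho)$ queries. This proves the bound for $\rho\ge17/16$.

Now let $\varepsilon=\rho-1<1/16$, $m=\lfloor1/(16\varepsilon)\rfloor$ and $S=2km$. For $a\in[km]$ and $\sigma\in[m]$, consider the play $x_j=a+(j-1)\sigma$, $j\in[k-1]$. Each of its $k-2$ middle steps determines $(a,\sigma)$. The play costs $S$ under $f$, and at least $S-\varepsilon S\ge S-k/8$ under $f'$. So at least $k-2-k/8\ge3k/8$ of its middle steps were queried. In total there are at least $3k^2m^2/8=\Omega(k^2/\varepsilon^2)$ queries. $\square$

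*Proof of the upper bound.* We use a scaled dynamic program, as in [2], and round the interval costs geometrically. Let $\xi=(\rho-1)/7$ and $\delta=\min\{1,\xi\}$, so that $(1+\delta)^2(1+\xi)\le\rho$. Given a guess $\lambda>0$, put $u=\xi\lambda/k$ and $I=\lfloor\lambda/u\rfloor$.

Let $G$ consist of 0 and those numbers $\lfloor(1+\delta)^p\rfloor$, $p=0,1,\dots$, that are at most $I$. For every real $c\in[0,\lambda/u]$ there is $w\in G$ with $w\le c<(1+\delta)(w+1)$.

Let $next_w(a)$ be the largest $b\le n$ with $\alpha([a,b])\le(1+\delta)(w+1)u$. It is nondecreasing in $a$, and binary search finds it. For $j\in[k]$ and $0\le i\le I$ compute

$$E(0,i)=0,\qquad E(j,i)=\max_{w\in G,\ w\le i}next_w\big(E(j-1,i-w)\big).$$

If $opt\le\lambda$, round the optimal interval costs, divided by $u$, to $w_1,\dots,w_k\in G$ as above. Their sum is at most $I$. By induction, $E(j,i)$ is at least the $j$-th optimal endpoint whenever $i\ge w_1+\dots+w_j$. Hence $E(k,I)=n$.

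Conversely, if $E(k,I)=n$, then backtracking gives $k$ intervals, and thus an $h$-tree, of cost at most

$$(1+\delta)(I+k)u\le(1+\delta)(1+\xi)\lambda.$$

The number of queries is $O(k(I+1)|G|\log n)=\tilde O(k^2/(\xi\delta))$. Lemma 6 in Appendix A removes the guess $\lambda$. $\square$

## 4 (No) Efficient Approximation Scheme In The Plane

Section 3 of [1] uses a corner of a box to isolate one point of an antichain, against coresets that must preserve *every* tree. Here only the optimum has to be approximated. We therefore need a large antichain in which each element occurs in an *optimal* tree.

### 4.1 Fixed Height

**Theorem 2.** *Let $d=2$, let the axes alternate, let $\varepsilon\in(0,1)$ and let $m=\lceil1/\varepsilon\rceil$. Every randomized $(1+\varepsilon)$-approximation needs at least*

$$\frac13\binom{m+h-1}{h}\ \ge\ \frac{\varepsilon^{-h}}{3\,h!}$$

*queries.*

*Proof.* The internal nodes form a path of $h$ nodes, each the left child of the previous one. Let $z_j$ be the threshold on level $j$, and let $N=2m^{h+1}$. The upper coordinates of the root state are $z_{-1}=0$ on the axis of level 1 and $z_0=m$ on the other axis. Its lower coordinates are 0.

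The state of the right child of the $j$-th node contains $z_{j-2}$, $z_{j-1}$ and $-z_j$. The state of the last left child contains $z_{h-1}$ and $z_h$. Define

$$\theta_j=\left\lfloor\frac{z_{j-1}+z_j}{m^j}\right\rfloor,\qquad w_j=\left\lceil\frac{(m^j-m^{j-1})\theta_{j-1}+z_{j-2}-z_j}{m^j}\right\rceil .$$

The $j$-th right child costs $(w_j)_+$, and the last left child costs $(\theta_h)_+$. These are nondecreasing functions of the respective states.

Since $z_{j-2}\ge m^{j-1}\theta_{j-1}-z_{j-1}$, we have

$$w_j\ge\left\lceil\theta_{j-1}-\frac{z_{j-1}+z_j}{m^j}\right\rceil=\theta_{j-1}-\theta_j.$$

Summing over $j$, every play costs at least $\theta_0=m$.

For integers $m=c_0\ge c_1\ge\dots\ge c_h\ge1$, consider the play $z_j=c_jm^j-z_{j-1}$. It has $\theta_j=c_j$ and $w_j=c_{j-1}-c_j$, so it costs exactly $m$. Moreover,

$$z_h=\sum_{j=0}^h(-1)^{h-j}c_jm^j.$$

Distinct sequences give distinct values of $z_h$: if they first differ at $j$, then the two values differ modulo $m^{j+1}$.

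Choose one of the $\binom{m+h-1}{h}$ sequences uniformly. Lower the cost of the last left child from $c_h$ to $c_h-1$ at the resulting pair $(z_{h-1},z_h)$. Every strictly smaller pair already costs at most $c_h-1$, so the function stays nondecreasing. The new value is at most $m-1<m/(1+\varepsilon)$. Apply Lemma 2. $\square$

### 4.2 Fixed Ratio

For constant $\varepsilon$ the bound of Theorem 2 is only polynomial in $h$, because a single path uses up the whole cost. The next construction shares the cost between both children at every free cut.

**Theorem 3.** *Let $d\ge2$, $h\ge5$ and $\rho>1$, and suppose that $\mu:=\min\{d,h\}/\ln\rho\ge4000$. For a suitable $\mathcal A$, every randomized $\rho$-approximation needs at least $\frac13(\mu/4000)^{h/20}$ queries.*

We describe the construction and prove two lemmas first.

**Assignments.** Let $g$ be a nondecreasing function with values in $\{-N,\dots,N\}$ that does not use $s_i^-$. One cut along axis $i$ carries out the assignment $s_i^+\leftarrow g(s)$, as follows. The right child is a terminal that costs 0 if $t\ge g(s)$ and $\infty$ otherwise. This is a nondecreasing function of its state. The left child continues with $s_i^+=t$.

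The least cost below a node is nondecreasing in its state, so we may assume that plays choose $t=g(s)$. Assignments to $s_i^-$ are symmetric.

**Weights.** Let $m\ge2$ and $r\ge1$ be integers, and put $\eta=1/(8m)$ and $\Lambda=m4^r$. Let

$$F=\{a2^e\mid a,e\in\mathbb Z,\ m\le a<2m\},$$

and write $u(\theta)=2^e$ for $\theta=a2^e\in F$. We use three facts about $\theta\in F$:

1. The next element of $F$ is $\theta+u(\theta)>(1+4\eta)\theta$.
2. Every element of $F$ that is at least $\theta/4$ is a multiple of $u(\theta)/4$.
3. Every positive multiple of $u(\theta)$ that is at most $\theta$ lies in $F$.

Let $\varphi(\theta,\tau)$ be the least element of $F$ that is at least

$$\min\{\theta,\ \max\{\theta/4,\ (\theta+\tau)/2\}\}.$$

It is nondecreasing in both arguments and lies in $[\theta/4,\theta]$.

**Lemma 3.** *For $\theta\in F$ and every $\tau$, either $\varphi(\theta,\pm\tau)=(\theta\pm\tau)/2$ for both signs, or $\varphi(\theta,\tau)+\varphi(\theta,-\tau)\ge(1+\eta)\theta$.*

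*Proof.* If $|\tau|>\theta$, the sum is $5\theta/4$. Otherwise $\varphi(\theta,\pm\tau)\ge(\theta\pm\tau)/2$. If either inequality is strict, the sum exceeds $\theta$. By facts 2 and 1 it then exceeds $\theta$ by at least $u(\theta)/4>\eta\theta$. $\square$

**Blocks.** A *block* uses two axes, with coordinates $x^\pm$ and $y^\pm$. The coordinates $x^\pm$ hold strings with digits in $\{-\Lambda,\dots,\Lambda\}$. Strings of equal length are ordered lexicographically, so they can be encoded in order as integers below $N=(2\Lambda+1)^r$.

Initially both strings are empty and $y^-=y^+=\Lambda$. The block consists of $r$ rounds of five levels each. After a round, both branches begin the next round.

**Algorithm 4.1:** ROUND

> **comment:** on entry $y^-=y^+=\theta$, the *weight* of the state
> cut along $y$ at a threshold $t$ chosen by the play
> **for each** child, whose $y$-coordinates are now $\theta$ and $\pm t$, **do**
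> &emsp;let $\tau$ denote $\pm t$ clipped to $[-\Lambda,\Lambda]$
> &emsp;$x^-\leftarrow(\theta,x^-)$
> &emsp;$x^+\leftarrow(\tau,x^+)$
> &emsp;$y^-\leftarrow\varphi(\text{first digit of }x^-,\ \text{first digit of }x^+)$
> &emsp;$y^+\leftarrow\varphi(\text{first digit of }x^-,\ \text{first digit of }x^+)$

Each right-hand side is nondecreasing and does not use the coordinate opposite to the one assigned.

Call a state *reachable* if it arises when all assignments hold with equality. After $j$ rounds such a state has the form

$$y^\pm=\theta_j,\qquad x^-=(\theta_{j-1},\dots,\theta_0),\qquad x^+=(\tau_j,\dots,\tau_1),$$

where $\theta_0=\Lambda$ and $\theta_i=\varphi(\theta_{i-1},\tau_i)$. All weights are at least $m$, so they are integers. The state is *exact* if $2\theta_i=\theta_{i-1}+\tau_i$ for every $i\le j$.

For a reachable final state $s$ of weight $\theta$, let $\psi(s)=(1+\eta)\theta$ if $s\ge e$ for some exact final state $e$ of weight $\theta$. Otherwise let $\psi(s)=\theta$. By fact 1, $\psi$ is nondecreasing.

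**Lemma 4.** *(a) In every play of a block, the values of $\psi$ at the $2^r$ final states sum to at least $(1+\eta)\Lambda$.*

*(b) If $s\le s'$ are reachable final states, $s'$ is exact of weight $\theta$, and $\psi(s)>\theta$, then $s=s'$.*

*Proof.* (a) We use backward induction on the rounds. Below a reachable state of weight $\theta$ the sum is at least $\theta$, since by Lemma 3 the two new weights add up to at least $\theta$. Below an exact state the sum is at least $(1+\eta)\theta$. Indeed, either both new states are exact, or their weights already add up to $(1+\eta)\theta$. The initial state is exact.

(b) By fact 1, $s$ has weight $\theta$. Hence $e\le s\le s'$ for an exact state $e$ of weight $\theta$. The first digits of $x^-$ and $x^+$ in $e$ are at most those in $s'$. In both states these two digits add up to $2\theta$, so they agree. In particular, the two states had the same weight one round earlier. Remove the first digits and repeat. This gives $e=s'$. $\square$

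*Proof of Theorem 3.* Let

$$R=\min\{\lfloor d/2\rfloor,\lfloor h/5\rfloor\},\qquad r=\left\lfloor\frac h{5R}\right\rfloor,\qquad m=\left\lfloor\frac R{32\ln\rho}\right\rfloor.$$

Then $h/10\le rR\le h/5$ and $m\ge\mu/320-1$. Since $\ln(1+\eta)>\eta/2$, we also have $\rho<(1+\eta)^{R/2}$.

Run $R$ blocks one after another, each on its own pair of axes. A terminal that follows the last block has a state $s=(s^1,\dots,s^R)$. If every $s^i$ is reachable, it costs $\prod_i\psi(s^i)$. Extend this function as in Section 2.1. Applying Lemma 4(a) from the last block to the first gives

$$val(f)\ge(1+\eta)^R\Lambda^R.$$

We define a random play $T$. In a round entered with weight $\theta$, choose a multiple $\theta'$ of $u(\theta)$ in $[\theta/4,3\theta/4]$ uniformly, using fresh randomness, and set $t=2\theta'-\theta$. There are at least $\lfloor m/2\rfloor$ choices. By fact 3, both new states are exact.

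Let $T_\ell$ be the state of a final terminal $\ell$, and let $b_\ell$ be the product of its $R$ weights. Then $\sum_\ell b_\ell=\Lambda^R$. The $R$ parts of $T_\ell$ are independent. Each takes any given value with probability at most $\lfloor m/2\rfloor^{-r}$, because $x^+$ records all $r$ choices.

At the final terminals put

$$f^T_\ell(s)=\begin{cases}\min\{f_\ell(s),\ (1+\eta)^{R/2}b_\ell\}&s\le T_\ell\\ f_\ell(s)&\text{otherwise,}\end{cases}$$

and leave the other terminals unchanged. These functions are nondecreasing, and the play $T$ shows that

$$val(f^T)\le(1+\eta)^{R/2}\Lambda^R<val(f)/\rho.$$

Fix $\ell$ and a state $\tilde s$ with $f_\ell(\tilde s)>0$. Fix also a reachable $s\le\tilde s$ with $f_\ell(s)=f_\ell(\tilde s)$. If $f^T_\ell(\tilde s)\ne f_\ell(\tilde s)$, then

$$s\le T_\ell\qquad\text{and}\qquad\prod_i\psi(s^i)>(1+\eta)^{R/2}b_\ell.$$

Each factor $\psi(s^i)$ is at most $1+\eta$ times the weight of $T_\ell^i$. Hence more than $R/2$ factors exceed the corresponding weight. By Lemma 4(b), $s^i=T_\ell^i$ for all of them. This has probability at most $2^R\lfloor m/2\rfloor^{-rR/2}$. By Lemma 2, the number of queries is at least

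$$\frac13\left(\frac{\lfloor m/2\rfloor}{4}\right)^{rR/2}\ge\frac13\left(\frac\mu{4000}\right)^{h/20}.\qquad\square$$

## 5 Approximation In Every Dimension

### 5.1 Algorithm Overview

Balancing the cuts by nested binary search costs a factor $\log n$ on every level. We avoid this with a variant of the halving method [6]. It plays certificates for the two possible answers against each other, as in [7].

Fix an integer $m\ge1$. A *task* is a box $B$ with a *budget* $b$, at some level of the tree. We suppress the axis in the notation, and write $[a,a']$ for the range of $B$ along it.

A *plan* for $(B,b)$ consists of one $c\in[m]$, one threshold $t$, and plans for

$$\Big(\mathcal L(B,t),\ \tfrac cm b\Big)\quad\text{and}\quad\Big(\mathcal R(B,t),\ \tfrac{m+1-c}m b\Big).$$

A *refutation* of $(B,b)$ consists, for every $c\in[m]$, of an integer $p_c\in(a,a']$ and refutations of

$$\Big(\mathcal L(B,p_c),\ \tfrac cm b\Big)\quad\text{and}\quad\Big(\mathcal R(B,p_c-1),\ \tfrac{m+1-c}m b\Big).$$

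After $h$ levels both recursions stop. The tasks that they reach are their *leaf tasks*.

### 5.2 Pseudo-Code

**Algorithm 5.1:** TEST$(\lambda)$

> $\mathcal P,\mathcal F\leftarrow$ all plans and all refutations for $([0,n]^d,\lambda)$
> $\mathcal G\leftarrow$ all leaf tasks with a degenerate box
> **while** $\mathcal P\ne\emptyset$ **and** $\mathcal F\ne\emptyset$ **do**
> &emsp;$\mathcal P'\leftarrow\mathcal P$, $\mathcal F'\leftarrow\mathcal F$, and start at the root
> &emsp;**repeat** $h$ **times**
> &emsp;&emsp;keep in $\mathcal P'$ the plans with the most frequent $c$ at the current node
> &emsp;&emsp;$\bar t\leftarrow$ a median of their thresholds at this node
> &emsp;&emsp;**if** at least half of $\mathcal F'$ have $p_c\le\bar t$
> &emsp;&emsp;&emsp;**then** keep those, keep the plans with $t\ge\bar t$, and move to the left task for $c$
> &emsp;&emsp;&emsp;**else** keep the others, keep the plans with $t\le\bar t$, and move to the right task for $c$
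> &emsp;$Z\leftarrow$ the intersection of the current boxes of $\mathcal P'$
> &emsp;$b\leftarrow$ the current budget
> &emsp;**if** $\alpha(Z)>b$
> &emsp;&emsp;**then** $\mathcal P\leftarrow\mathcal P\setminus\mathcal P'$
> &emsp;&emsp;**else** $\mathcal F\leftarrow\mathcal F\setminus\mathcal F'$, and add to $\mathcal G$ every $(B,b)$ with $B\subseteq Z$
> **if** $\mathcal P=\emptyset$ **then** fail
> **return** a plan whose leaf tasks all lie in $\mathcal G$

### 5.3 Algorithm Guarantees

**Lemma 5.** *Let $\mathcal G$ be a set of leaf tasks that includes those with a degenerate box. Every task has a plan with all leaf tasks in $\mathcal G$, or a refutation with no leaf task in $\mathcal G$.*

*Proof.* We use induction on the number of remaining levels. The claim is immediate at a leaf. Call a task *solvable* if it has such a plan. Tasks with a degenerate box are solvable.

Suppose that $(B,b)$ is unsolvable, and fix $c$. At $t=a$ the left task is solvable. At $t=a'$ the right task is solvable, so the left one is not. Let $p_c$ be the least threshold at which the left task is unsolvable. At $p_c-1$ the left task is solvable, so the right one is not. By induction, both unsolvable tasks have the required refutations. $\square$

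**Theorem 4.** *For every $d$, $h$, $\mathcal A$ and $\rho>1$ there is a deterministic $\rho$-approximation that makes*

$$\tilde O\left(\Big(4\Big\lceil\frac{h+1}{\ln\rho}\Big\rceil\Big)^h\right)$$

*queries. No polynomial bound on its running time is claimed.*

*Proof.* During the inner loop, the current box of every plan in $\mathcal P'$ contains the current box of every refutation in $\mathcal F'$. This holds at the root. A left move preserves it because $t\ge\bar t\ge p_c$. A right move preserves it because $t\le\bar t\le p_c-1$. Hence $Z$ contains the current boxes of all refutations in $\mathcal F'$.

So every deleted refutation has a leaf task in $\mathcal G$. If $\mathcal F$ becomes empty, Lemma 5 provides the plan to return. Every $(B,b)\in\mathcal G$ satisfies $\alpha(B)\le b$. The returned tree therefore costs at most the sum of its leaf budgets, which is $(1+1/m)^h\lambda$.

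Suppose that $opt\le\lambda$. We turn an optimal tree into a plan from the root down. At a node with budget $b$ and subtree costs $V_L+V_R\le b$, take the least $c\in[m]$ with $V_L\le cb/m$. Then $V_R\le(m+1-c)b/m$. Every leaf of this plan is within its budget, so the plan is never deleted. Hence TEST fails only if $opt>\lambda$.

Each query deletes at least a $(2m)^{-h}$ fraction of $\mathcal P$ or at least a $2^{-h}$ fraction of $\mathcal F$. Initially

$$|\mathcal P|\le\big(m(n+1)\big)^{2^h}\qquad\text{and}\qquad|\mathcal F|\le n^{(2m)^h}.$$

Therefore TEST makes $O((4m)^h\log(2mn))$ queries.

Take $m=\lceil(h+1)/\ln\rho\rceil$ and apply Lemma 6 with $\delta=1/m$. The resulting ratio is $(1+1/m)^{h+1}\le\rho$. $\square$

## 6 (No) Small Coreset In Dimension Four

The instance of Theorem 2 can be realized by points. For a finite $P\subset\mathbb R^4$, let $opt(P,h)$ be the least sum of the Euclidean diameters of the leaves of a tree of height $h$. Thresholds are real, and a point goes left if its coordinate is at most the threshold. This is the objective of Section 1 of [1], where we read the printed maximum over thresholds as a minimum. A coreset that approximates the cost of every root threshold, as in Theorem 1 there, also approximates $opt(P,h)$.

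**Theorem 5.** *Let $h\ge7$, and let $\mathcal A$ cycle through the axes $1,2,3$. Put $r=h-6$, and suppose that $m=\lfloor1/((3r+4)\varepsilon)\rfloor\ge2$. There is a finite $P\subset\mathbb R^4$ such that every $C\subseteq P$ with $opt(C,h)\ge opt(P,h)/(1+\varepsilon)$ has*

$$|C|\ge\binom{m+r-1}{r}.$$

*Proof.* We call the fourth coordinate the *label*. The other three coordinates are integers until the last step, so thresholds may be taken to be integers. We use the windows and regular trees of Lemma 1, with $N=2m^{r+1}$.

Name the first $r+3$ nodes of the leftmost path $v_{-1},v_0,\dots,v_{r+1}$. Let $S_i$ be the right subtree of $v_i$, and let $S_{r+2}$ be the left subtree of $v_{r+1}$. Each $S_i$ has height at least 3. It has eight *corner* leaves, reached by fixing a direction for each axis.

Write the threshold of $v_j$ as $o_{v_j}+z_j$. With the functions of Theorem 2 for height $r$, let

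$$g_j(z_{j-2},z_{j-1},z_j)=\begin{cases}\min\{m,(w_j)_+\}&j\in[r]\\ \min\{m,(\theta_r)_+\}&j=r+1.\end{cases}$$

Inside these formulas, $z_{-1}$ and $z_0$ are replaced by the constants $0$ and $m$. As before, $\sum_jg_j\ge m$ for all thresholds.

**The points.** Let $V=(3r+4)m$ and $D=V+m+1$. A point of *colour* $j$ has a label in $[Dj,Dj+m]$.

For $j\in[r+1]$ and $a,b,c\in\{-N,\dots,N\}$, the set $J_j$ has a point with label $Dj+g_j(a,b,c)$. Its coordinates on the axes of $v_{j-2},v_{j-1},v_j$ are

$$o_{v_{j-2}}+a,\qquad o_{v_{j-1}}+b,\qquad o_{v_j}+c+1.$$

A regular tree distributes $J_j$ among $S_{j-2},S_{j-1},S_j,S_{j+1}$. The subtree $S_j$ gets the points with $a\le z_{j-2}$, $b\le z_{j-1}$ and $c\ge z_j$. By monotonicity, their largest label is $Dj+g_j(z_{j-2},z_{j-1},z_j)$.

A coordinate placed at the window of $v_l$ is above all thresholds in $S_i$ if $l<i$, and below all of them otherwise. So within $S_i$, the sets $J_{i-1},J_i,J_{i+1},J_{i+2}$, where they exist, go to distinct fixed corner leaves. These leaves are reached by going right on three, two, one and zero axes respectively.

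Give colour $j$ to the four leaves designated in this way for $J_j$. Give every other leaf its own new integer colour. For each leaf, add as *anchors* all points of $[n]^3$ that reach it in every regular tree, with label $D$ times its colour. For $j\in[r+1]$, in each of the three leaves of colour $j$ outside $S_j$, also add a copy of one anchor with label $Dj+m$.

The set $P$ consists of the anchors and the sets $J_j$. In a regular tree, the label ranges of the leaves add up to

$$3m(r+1)+\sum_jg_j\ \ge\ V.$$

**Other trees mix colours.** We first check that each child of a node $v$ has an anchor with two properties. It lies next to the window of $v$, at $o_v-N$ for the left child and at $o_v+N+1$ for the right child. Its colour does not occur below the other child.

Inside a subtree $S_i$ this is clear, since its leaves have distinct colours. For the right child of $v_i$, consider the four corners of $S_i$ that go left on the axis of $v_i$. They exclude the all-right corner, so one of them has a colour of its own. For the left child, consider the four corners of $S_{i+1}$ that go right on this axis. They exclude the all-left corner, so the same holds.

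We claim the following for every node $v$. If thresholds in the subtree of $v$ split a superset of its anchors into single-coloured leaves, then they lie in their windows, and the superset has no additional colour. This is immediate at a leaf. At an internal node, a threshold outside the window gives one child all its own anchors together with an anchor of an additional colour. That contradicts the induction hypothesis. With a threshold inside the window, the claim follows from the claims for the two children.

Hence a tree that is not regular has a leaf with two colours, and costs more than $V$. Therefore $opt(P,h)\ge V$.

**The size of $C$.** Scale the first three coordinates down until, in every tree, the sum of diameters exceeds the sum of label ranges by less than $\varepsilon/(1+\varepsilon)$. The bound $opt(P,h)\ge V$ used only labels, so it still holds.

Take one of the $\binom{m+r-1}{r}$ optimal plays of Theorem 2, and extend it to a regular tree. Suppose that $C$ has no point of $J_{r+1}$ with $b=z_r$. Then the label range of the leaf of colour $r+1$ in $S_{r+1}$ drops by at least 1. Since $\varepsilon V\le1$,

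$$opt(C,h)<V-1+\frac\varepsilon{1+\varepsilon}\le\frac V{1+\varepsilon},$$

which is a contradiction. These plays have distinct values of $z_r$, so each of them requires a different point of $C$. $\square$

## A Utilities

**Lemma 6.** *Let $\kappa\ge1$ and $\delta\in(0,1]$. Suppose that a procedure, given $\lambda>0$, either returns a tree of cost at most $\kappa\lambda$ or fails, and that it fails only if $opt>\lambda$. Then $O(\log(\delta^{-1}\log(2\kappa W)))$ calls and $k$ further queries give a $\kappa(1+\delta)$-approximation.*

*Proof.* Let $\lambda_i=(1+\delta)^i/(2\kappa)$ for $i=0,1,\dots$, up to the first value that is at least $W$. The procedure succeeds at the last value, since $opt\le\alpha([0,n]^d)\le W$. If it succeeds at $\lambda_0$, then its tree costs less than 1, and hence 0.

Otherwise binary search finds an index $i$ with failure at $\lambda_i$ and success at $\lambda_{i+1}$. The tree returned at $\lambda_{i+1}$ costs at most $\kappa(1+\delta)\lambda_i<\kappa(1+\delta)\,opt$. Querying its $k$ leaves gives its cost. $\square$
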